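\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\CA}{\mathcal A}
\newcommand{\CM}{\mathcal M}
\newcommand{\CF}{\mathcal F}
\newcommand{\CT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Deep networks adapt to nearest-point features in general metrics, at a rate set by the modulus of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximation and estimation of functions $f(x)=g(\pi(x))$, where $\pi$ is the nearest-point map onto a $d$-dimensional set with respect to a general metric. Cloninger and Klock showed that the problem is $d$-dimensional for the Euclidean metric and a manifold of positive reach, and they left other metrics and less regular sets open. We determine the optimal rate in this generality, up to logarithms. If the metric is uniformly convex of power type $p$ and the set has smoothness $\beta\geq1$, where $\beta=1$ stands for an arbitrary closed set of dimension $d$, then the effective dimension is $d\max\{1,p/\beta\}$. The upper bound is attained by a deep ReLU network with shared weights. It covers all norms and Riemannian metrics, and it needs neither positive reach nor a tubular domain. The lower bound holds for all estimators and for every modulus of convexity. In particular, a function of the $\ell_p$-projection onto a curve of bounded curvature can be harder to learn than an arbitrary Lipschitz function of all variables, and for $\ell_1$ and $\ell_\infty$ no rate is possible.
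\end{abstract}

\section{Introduction}

Standard constructions approximate an $\alpha$-H\"older function of $D$ variables to accuracy $\eps$ by a ReLU network with about $\eps^{-D/\alpha}$ parameters \cite{Ya}. The corresponding regression problem has minimax rate $n^{-2\alpha/(2\alpha+D)}$. Much of the theory of deep networks looks for structure under which $D$ can be replaced by a small number $d$. The best understood case is a low-dimensional domain, which may be a manifold \cite{SCC} or any set of Minkowski dimension $d$ \cite{NI,NL}.

Cloninger and Klock \cite{CK} moved the low-dimensionality from the domain to the function. They considered $f=g\circ\pi_\CM$, where $\pi_\CM$ is the Euclidean projection onto a $d$-dimensional manifold of positive reach, and proved $d$-dimensional rates on a full-dimensional tube around $\CM$. For functions of the \emph{distance} to $\CM$ they could allow general metrics and arbitrary closed sets. Their concluding section proposes to reach the same generality for functions of the \emph{nearest point}.

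The model has since been studied for transformers \cite{SHLCL}, and Wu and Maggioni have constructed computationally efficient estimators for it \cite{WM1,WM2}. These works retain the Euclidean metric, the positive reach and the tube. We are not aware of any rate for another metric.

\subsection{Limitations of the Euclidean model}

\paragraph{Other metrics}
The model interprets $\pi_\CM(x)$ as the clean point behind a noisy input $x$. If the noise has density proportional to $\exp(-\N{u}^p)$, the maximum likelihood estimate of the clean point is the nearest point in the norm $\N\cdot$. The Euclidean projection therefore corresponds to Gaussian noise, and other noise laws lead to other norms.

\paragraph{Irregular sets}
Corners, crossings and fractal structure all destroy positive reach. They do no harm on a low-dimensional domain, where only covering numbers matter. They also do no harm to distance functions, because moving $\CM$ by $\delta$ changes the distance by at most $\delta$. The nearest point can move much further.

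\paragraph{Inputs outside a tube}
For these metrics and sets there may be no tube on which the nearest point is unique. The target then jumps, so uniform approximation by continuous functions is impossible. We work on the whole input domain and measure the error with respect to the input distribution.

\subsection{Contribution}

Let $m$ be a metric, let $\CM$ be a $d$-dimensional set of smoothness $\beta\geq1$, and let $g$ be $\alpha$-H\"older with $\alpha\leq 1$. We consider
\begin{equation}\label{eq:model}
f(x)=g(\pi(x)),\qquad \pi(x)\in\operatorname*{argmin}_{z\in\CM}m(x,z).
\end{equation}
The metric enters the rate through one function $\omega$. For a norm, $\omega$ is the inverse of the modulus of convexity.

\paragraph{Approximation guarantee}
Theorem \ref{thm:upper} constructs a deep ReLU network with about $Dh^{-d}$ free parameters and $L_2$-error of order
\begin{equation}\label{eq:law}
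\big(h+\omega(h^\beta)\big)^\alpha .
\end{equation}
The input distribution can be uniform on a convex domain, or it can arise by adding Gaussian noise to points of $\CM$. If $\omega(\delta)\asymp\delta^{1/p}$, then \eqref{eq:law} is the classical rate in dimension
\begin{equation}\label{eq:dstar}
d^*=d\,\max\{1,\;p/\beta\}.
\end{equation}
The setting of \cite{CK} is the borderline case $p=\beta=2$.

\paragraph{Optimality}
Theorem \ref{thm:lower} shows that \eqref{eq:law} is optimal for every $\beta$ and every modulus of convexity. The loss from $d$ to $d^*$ is thus a property of the function class, and it affects every method. Table \ref{tab} lists the consequences for $\ell_p$-norms. The intrinsic rate holds exactly when $\beta\geq\max\{p,2\}$. The effective dimension can also exceed the ambient one: it equals $6$ for curves of bounded curvature in $\ell_{12}^5$. The function \eqref{eq:model} is constant on the fibers of a map with $d$-dimensional range, so invariance of this kind does not by itself determine the complexity.

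\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
metric & sets of smoothness $\beta\geq2$ & arbitrary closed sets\\
\midrule
$\ell_p$, $1<p\leq2$ & $d$ & at most $2d$, tends to $2d$ as $D\to\infty$\\
$\ell_p$, $2<p<\infty$ & $d\max\{1,p/\beta\}$ & at most $pd$, tends to $pd$ as $D\to\infty$\\
$\ell_1$, $\ell_\infty$ & no rate & no rate\\
\bottomrule
\end{tabular}
\caption{Effective dimension of \eqref{eq:model} for uniform inputs on $[0,1]^D$ with $D\geq4d+1$.}
\label{tab}
\end{table}

\paragraph{Origin of the tools}
Moving a point towards its nearest point in order to stabilize that nearest point is an idea of Stechkin \cite{St}. In optimal transport it was combined with volume comparison to prove that optimal maps are unique \cite{Gi,CH}. Lemma \ref{lem:stable} is a quantitative form of that argument. For the Euclidean norm, square-root stability of projections in the mean is due to Chazal, Cohen-Steiner and M\'erigot \cite{CCM}. Our output layer uses the interpolation of \cite{VPMMR}. The lower bound borrows the perturbed caps of \cite{Du,Br} and superposes circles at several scales in the spirit of \cite{As}.

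\subsection{Organization of the paper}
The approximation guarantee is stated in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:stat} derives minimax rates. Section \ref{sec:prep} collects facts about norms, and Sections \ref{sec:proofupper} and \ref{sec:prooflower} prove the two theorems. Open questions follow in Section \ref{sec:concl}, and the remaining proofs are in the Appendix.

\subsection{Notation}
We write $(t)_+=\max\{t,0\}$, $\langle t\rangle=\operatorname{dist}(t,\Z)$ and $m(x,\CM)=\min_{z\in\CM}m(x,z)$. The $\ell_q$-sum of normed spaces $F_i$ is their product with the norm $(\sum_i\N{x_i}_{F_i}^q)^{1/q}$. The depth, the width and the number of nonzero weights of a ReLU network $\Phi$ are $L(\Phi)$, $W(\Phi)$ and $P(\Phi)$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In the approximation and risk upper bounds these depend only on $d$, $\beta$, the constant $C_\omega$ below, and $p$ in the case of $\ell_p$. They never depend on $D$. In the lower bounds they may depend on everything except the scale $h$ and the sample size $n$.

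\section{Main result: approximation of projection-based functions}\label{sec:upper}

\paragraph{Preparatory material from metric geometry}
Let $\CA\subseteq[0,1]^D$ be compact, with $D\geq2$, and let $m$ be a metric on $\CA$ such that $m(x,y)\leq\N{x-y}_\infty$. Norms are always scaled so that the cube has diameter one, which implies this inequality. For $x,z\in\CA$ and $t\in(0,\frac12]$, the points a fraction $t$ of the way from $x$ to $z$ form the set
\[
[x,z]_t=\{y\in\CA:\ m(x,y)=t\,m(x,z),\ \ m(y,z)=(1-t)\,m(x,z)\}.
\]
For $V\subseteq\CA$ we put $[V,z]_t=\bigcup_{x\in V}[x,z]_t$.

\begin{definition}\label{def:mod}
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing and satisfy
\begin{equation}\label{eq:doubling}
\omega(\lambda\delta)\leq C_\omega\sqrt\lambda\,\omega(\delta)\qquad\text{for all }\lambda\geq1,\ \delta>0 .
\end{equation}
We call $\omega$ a modulus for $m$ if, for all $x,z,z'\in\CA$, $t\in(0,\frac12]$, $y\in[x,z]_t$ and $\delta>0$,
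\[
m(x,z')\geq m(x,z)\ \text{ and }\ m(y,z')\leq m(y,z)+t\delta\quad\Longrightarrow\quad m(z,z')\leq\omega(\delta).
\]
\end{definition}

\begin{definition}\label{def:contr}
Let $\Lambda\geq1$. A probability measure $\mu$ on $\CA$ is $\Lambda$-contractive towards $\CM\subseteq\CA$ if $\mu([V,z]_t)\geq(1-\Lambda t)\mu(V)$ for all compact $V\subseteq\CA$, $z\in\CM$ and $t\in(0,\frac12]$.
\end{definition}

Definition \ref{def:contr} is a weak form of the measure contraction property \cite{Oh,Stu}, and it is preserved under mixtures. For a finite-dimensional normed space $E$ we set
\begin{equation}\label{eq:omegaE}
\omega_E(\delta)=\max\{\N{u-v}:\ \N u\leq1,\ \N v\leq1,\ \N{u+v}\geq2-2\delta\},\qquad \delta\geq0 .
\end{equation}
This is the inverse of the modulus of convexity. For $\ell_p^D$ with $1<p<\infty$ we have $\omega_E(\delta)\asymp\delta^{1/\max\{p,2\}}$ on $(0,1]$, with constants that depend only on $p$ \cite{Ha}.

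\begin{lemma}\label{lem:examples}
1) If $m$ is induced by a normed space $E$, then $C\omega_E$ is a modulus for $m$. Both $C$ and $C_\omega$ are absolute constants.

\noindent
2) Let $m$ be induced by a norm and let $\CA$ be a convex body. If $\mu$ has a log-concave density $\phi$ on $\CA$ with $\phi\geq e^{-b}\sup\phi$ on $\CM$, then $\mu$ is $(D+b)$-contractive towards $\CM$.

\noindent
3) Let $(\CA,m)$ be a geodesically convex set with nonempty interior in a complete Riemannian manifold of dimension at most $D$ and sectional curvature at least $-\kappa^2$, where $\kappa>0$. Then $\kappa^{-1}\sinh(\kappa)\sqrt{2\delta}$ is a modulus, and the normalized volume is $D(1+\kappa)$-contractive towards every subset.
\end{lemma}
\begin{proof}
See Section \ref{app:examples}.
\end{proof}

By part 2), the uniform distribution on a convex body has $\Lambda=D$. Part 2) also covers $Z+\sigma\xi$ conditioned to lie in the cube, where $Z$ has any law on $\CM$ and $\xi$ is an independent standard Gaussian vector. In that case $\Lambda=D+\operatorname{diam}(\CM)^2/(2\sigma^2)$, with the Euclidean diameter.

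\paragraph{Main result}
Let $J\geq1$. A nonempty closed set $\CM\subseteq\CA$ is a \emph{$(d,1)$-set} if, for every $h\in(0,1]$, it contains an $h$-net for $m$ with at most $Jh^{-d}$ points. For $\beta>1$ it is a \emph{$(d,\beta)$-set} if it is a union of at most $J$ images $\Gamma_j([0,1]^d)$, where every coordinate of $\Gamma_j$ has $C^\beta$-norm at most one. This means that the derivatives of order at most $\lceil\beta\rceil-1$ are bounded by one, and that those of top order are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant one. The maps need not be injective and the patches may cross. Every compact $C^2$ manifold is a $(d,2)$-set for some $J$.

\begin{description}
\item[Class P] The target is $f=g\circ\pi$. Here $\CM$ is a $(d,\beta)$-set, $\pi:\CA\to\CM$ is any measurable choice of nearest points, and $g:\CM\to[0,1]$ satisfies $|g(z)-g(z')|\leq m(z,z')^\alpha$ for some $\alpha\in(0,1]$.
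\end{description}

As for the distance-based class in \cite{CK}, the cost of evaluating the metric is recorded separately. Let $\Psi_\delta$ be a ReLU network such that
\begin{equation}\label{eq:module}
|\Psi_\delta(x,\tilde z)-m(x,z)|\leq2\delta\qquad\text{whenever }x,z\in\CA\text{ and }\N{\tilde z-z}_\infty\leq\delta .
\end{equation}
Such a network always exists. For example, take
\begin{equation}\label{eq:mcshane}
\Psi_\delta(x,z)=\min_{x',z'}\big\{m(x',z')+\N{x-x'}_\infty+\N{z-z'}_\infty\big\},
\end{equation}
where $x',z'$ run over a finite $\frac\delta4$-net of $\CA$ for $\N\cdot_\infty$. For $\ell_p$ there is a much smaller choice, with depth $\polylog(D/\delta)$ and $D\polylog(D/\delta)$ weights (Section \ref{app:lp}).

\begin{theorem}\label{thm:upper}
Let $f$ be of Class P, let $\omega$ be a modulus for $m$, and let $\mu$ be $\Lambda$-contractive towards $\CM$. For every $h\in(0,1]$ there is a ReLU network $\Phi$ with values in $[0,1]$ that uses $N\lesssim Jh^{-d}$ point queries of $f$ and satisfies
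\begin{equation}\label{eq:L2}
\N{f-\Phi}_{L_2(\mu)}\lesssim\Big(h+\omega(\Lambda h^\beta)\sqrt{\log(1/h)}\Big)^\alpha .
\end{equation}
Moreover, for every $\eta\in(0,\frac12]$,
\begin{equation}\label{eq:unif}
|f-\Phi|\lesssim\big(h+\omega(\Lambda h^\beta/\eta)\big)^\alpha\quad\text{outside a set of $\mu$-measure at most }\eta .
\end{equation}
The network consists of copies of $\Psi=\Psi_{h^\beta}$ followed by minimum layers. It is determined by $\Psi$ and $\lesssim DN$ further parameters in $[-1,1]$, and
\[
L(\Phi)\lesssim L(\Psi)+\log(2J/h),\qquad P(\Phi)\lesssim Jh^{-\beta d}\,(P(\Psi)+D).
\]
\end{theorem}
\begin{proof}
Section \ref{sec:proofupper} contains a sketch and the details.
\end{proof}

For $\beta=1$ the number of nonzero weights is proportional to $N$, up to the cost of the metric. For $\beta>1$ the network has more connections than free parameters, because its weights are tied, and the optimality statements below refer to the free parameters.

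\section{Main result: lower bounds}\label{sec:lower}

We show that Class P contains many well-separated functions. Let $E$ be an arbitrary normed plane and put
\[
\eps(h)=h+\omega_E(h^\beta).
\]
Planes suffice to represent all moduli, since the modulus of convexity of any normed space is equivalent to that of a plane \cite{GH}. We also use one auxiliary plane $E_0$, with norm given by $\N y_{E_0}^2=(14|y_1|+|y_2|)^2+y_1^2+y_2^2$.

\begin{theorem}\label{thm:lower}
Let $d\in\mathbb N$, $\beta\geq1$ and $\alpha\in(0,1]$. Let $m$ be induced by one of the following norms on $\R^D$.
\begin{enumerate}
\item[(a)] The $\ell_q$-sum of $d$ copies of $E$ and of $\ell_q^{D-2d}$, where $1<q<\infty$ and $D\geq2d(k+1)+1$ for some $k\geq1$. In this case put $\theta=(1-\beta/2)_+$.
\item[(b)] The $\ell_2$-sum of $d$ copies of $E$, $d$ copies of $E_0$ and $\ell_2^{D-4d}$, where $D\geq4d+1$. In this case put $q=2$, $k=1$ and $\theta=0$.
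\end{enumerate}
For all small $h$ there are a box $\CA$, which is $[0,1]^D$ in case (a), and a finite family $\CF_h$ in Class P with $J=1$, such that
\[
\log|\CF_h|\gtrsim h^{-d}\Big(\frac h{\eps(h)}\Big)^{d\theta^k},\qquad 0\leq f\leq\eps(h)^\alpha,\qquad \N{f-f'}_{L_2(\mu)}\gtrsim\eps(h)^\alpha
\]
for all distinct $f,f'\in\CF_h$. Here $\mu$ is uniform on $\CA$. Each set $\CM$ is a smooth graph over a $d$-dimensional cube, and the conclusion does not depend on how ties are broken.
\end{theorem}
\begin{proof}
See Section \ref{sec:prooflower}.
\end{proof}

When $q=2$, both norms have a modulus $\lesssim\omega_E$ by Lemma \ref{lem:norms}. When $\theta=0$, the theorem says that $\gtrsim h^{-d}$ bits are needed to describe $f$ to accuracy $c\,\eps(h)^\alpha$, which matches Theorem \ref{thm:upper} up to logarithms. Case (b) therefore gives optimality for all $\beta\geq1$. Case (a) gives it on the cube for $\beta\geq2$, and it contains $\ell_p^D$ through the choice $E=\ell_p^2$, $q=p$.

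If $E$ is not strictly convex, then $\omega_E(0)>0$ and $\eps(h)$ does not tend to zero. The same failure occurs for $\ell_1$ and $\ell_\infty$, although small ReLU networks evaluate these norms exactly.

\begin{proposition}\label{prop:l1}
Let $m$ be induced by $\ell_1^D$ or $\ell_\infty^D$ with $D\geq d+2$, and let $\mu$ be uniform on $[0,1]^D$. For every $\beta\geq1$ there is $c>0$ such that Class P with $J=2$ contains arbitrarily large families whose pairwise $L_2(\mu)$-distances are at least $c$.
\end{proposition}
\begin{proof}
See Section \ref{app:l1}.
\end{proof}

\section{Implications on nonparametric estimation problems}\label{sec:stat}

We observe $n\geq2$ independent copies of $(X,Y)$, where $X\sim\mu$, $Y=f(X)+\zeta$, and $\zeta$ is standard Gaussian and independent of $X$. The set $\CM$ and the link $g$ are unknown. Define
\[
R_n=\inf_{0<h\leq1}\Big\{\big(h+\omega(h^\beta)\big)^{2\alpha}+\frac{h^{-d}}n\Big\}.
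\]
If $\omega(\delta)\asymp\delta^{1/p}$, then $R_n\asymp n^{-2\alpha/(2\alpha+d^*)}$ with $d^*$ as in \eqref{eq:dstar}.

\begin{corollary}\label{cor:general}
1) Under the assumptions of Theorem \ref{thm:upper}, least squares over the free parameters of the network, with a suitable $h$, yields an estimator $\hat\Phi$ such that
\[
\E\N{\hat\Phi-f}_{L_2(\mu)}^2\lesssim(\Lambda+DJ)\,R_n\log n .
\]
2) Consider Theorem \ref{thm:lower} with $\theta=0$, and let $\omega=\omega_E$. For every large $n$ there is a box $\CA$, equal to the cube in case (a), on which every estimator has worst-case risk $\gtrsim R_n$ over Class P for uniform inputs.
\end{corollary}
\begin{proof}
1) By \cite[Lemma 4]{SH}, least squares over a class $\mathcal H$ of $[0,1]$-valued functions has risk
\begin{equation}\label{eq:oracle}
\lesssim\ \inf_{\Phi\in\mathcal H}\N{\Phi-f}_{L_2(\mu)}^2+\frac{1+\log\mathcal N}n ,
\end{equation}
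where $\mathcal N$ is the $\frac1n$-covering number of $\mathcal H$ in the supremum norm. Use \eqref{eq:mcshane}, which is $1$-Lipschitz in $z$. By formula \eqref{eq:net} below, the network is then $O(h^{-\beta})$-Lipschitz in its parameters. Hence $\log\mathcal N\lesssim DJh^{-d}\log(n/h)$. Insert \eqref{eq:L2} and the bound $\omega(\Lambda h^\beta)^{2\alpha}\lesssim\Lambda\,\omega(h^\beta)^{2\alpha}$, and minimize over $h$. Only $h\geq n^{-1/d}$ matters, because the risk is at most one.

2) Let $h$ be the largest power of $\frac12$ with $h^{-d}\geq n\,\eps(h)^{2\alpha}$. It tends to zero as $n\to\infty$. By maximality and \eqref{eq:doubling}, $R_n\leq2\eps(2h)^{2\alpha}\lesssim\eps(h)^{2\alpha}$. Multiply the functions in $\CF_h$ by a small constant. The Kullback--Leibler divergences $\frac n2\N{f-f'}^2_{L_2(\mu)}$ are then at most $\frac1{20}\log|\CF_h|$. Fano's method \cite[Theorem 2.5]{Ts} gives a risk $\gtrsim\eps(h)^{2\alpha}$.
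\end{proof}

For $\ell_p$ the subnetwork for the metric is small enough to be learned together with the other parameters.

\begin{corollary}\label{cor:lp}
Let $m$ be induced by $\ell_p^D$, let $\mu$ be uniform on $[0,1]^D$, and let $\mathfrak R_n$ be the minimax risk over Class P.

\noindent
1) Let $1<p<\infty$ and $d^*=d\max\{1,2/\beta,p/\beta\}$. Then
\[
\mathfrak R_n\lesssim DJ\,n^{-\frac{2\alpha}{2\alpha+d^*}}\polylog(nD),
\]
and least squares attains this bound even if the weights of $\Psi$ are fitted from the data. If $D\geq2d(k+1)+1$ with $k\geq1$, then
\[
\mathfrak R_n\gtrsim n^{-\frac{2\alpha}{2\alpha+d_k}},\qquad d_k=d^*-(1-\beta/2)_+^k\,(d^*-d).
\]
2) If $p\in\{1,\infty\}$, $D\geq d+2$ and $J\geq2$, then $\inf_n\mathfrak R_n>0$.
\end{corollary}
\begin{proof}
For the upper bound take $h^{-d}=n^{d^*/(2\alpha+d^*)}$. Let $\Psi$ range over all networks with weights in $[-1,1]$ that have the depth $L$, width $W$ and number of nonzero weights $P$ of Section \ref{app:lp}. There are at most $(2LW)^{O(P)}$ sparsity patterns. For each pattern, $\Psi$ is $(2W)^{O(L)}$-Lipschitz in its weights and in its bounded inputs. Thus $\log\mathcal N\lesssim DJh^{-d}\polylog(nD)$, and we apply \eqref{eq:oracle} and \eqref{eq:L2} with $\Lambda=D$.

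For the lower bound, $\eps=\eps(h)\asymp h^{d/d^*}$, so Theorem \ref{thm:lower}(a) gives $\log|\CF_h|\gtrsim\eps^{-d_k}$. Choose $h$ with $\eps^{-d_k}\asymp n\eps^{2\alpha}$ and use Fano's method as before. Part 2) follows in the same way from Proposition \ref{prop:l1}, applied with a family of more than $e^{20n}$ functions.
\end{proof}

For $\beta\geq2$ we have $d_1=d^*$, so the exponent is exact as soon as $D\geq4d+1$. For $\beta<2$ the gap $d^*-d_k$ is exponentially small in $D/d$. Hence $d^*$ is the best exponent that holds in all ambient dimensions.

\section{Preparatory material: convexity of norms}\label{sec:prep}

The modulus of convexity of $E$ is $\delta_E(r)=\min\{1-\frac12\N{u+v}:\N u,\N v\leq1,\ \N{u-v}\geq r\}$. We use Figiel's inequality \cite{Fi}: there is an absolute constant $C_F\geq1$ such that, whenever $\dim E\geq2$,
\begin{equation}\label{eq:figiel}
\delta_E(r)/r^2\leq C_F\,\delta_E(s)/s^2\qquad\text{for }0<r\leq s\leq2 .
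\end{equation}

\begin{lemma}\label{lem:norms}
Let $2\leq\dim E<\infty$.

\noindent
1) The function $\omega_E$ satisfies \eqref{eq:doubling} with $C_\omega=\sqrt{C_F}$. In particular, $\omega_E(\delta)\gtrsim\sqrt\delta$ for $\delta\leq1$.

\noindent
2) If $F$ is the $\ell_2$-sum of finitely many spaces $F_i$ with $\omega_{F_i}\lesssim\omega_E$, then $\omega_F\lesssim\omega_E$. The constant may depend on the number of summands.

\noindent
3) For all small $\delta$ there are unit vectors $e,e'\in E$ and $r\in(0,1]$, with $r\asymp\omega_E(\delta)$, such that $\psi(s)=\N{e+se'}-1$ satisfies
\begin{equation}\label{eq:cap}
\psi\geq0,\qquad\psi\leq4\delta\ \text{ on }[0,3r],\qquad\psi(s)\geq\delta|s|/r\ \text{ for }|s|\geq3r .
\end{equation}
Moreover, $\N{\lambda e+se'}\geq\max\{|\lambda|,|s|/2\}$ for all $\lambda,s\in\R$.
\end{lemma}
\begin{proof}
1) Let $s=\omega_E(\lambda\delta)$, so that $\delta_E(s)\leq\lambda\delta$. For $r=s/\sqrt{C_F\lambda}$, inequality \eqref{eq:figiel} gives $\delta_E(r)\leq\delta$. Hence $\omega_E(\delta)\geq r$. The second claim follows from $\omega_E(1)=2$.

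2) We may assume $\delta\leq1$. Let $u,v\in F$ be as in \eqref{eq:omegaE}. Then
\[
\sum_i\big(2\N{u_i}^2+2\N{v_i}^2-\N{u_i+v_i}^2\big)\leq8\delta .
\]
Fix $i$ and suppose that $a=\N{u_i}\leq b=\N{v_i}$. The $i$-th term is the sum of the nonnegative numbers $(b-a)^2$ and $(a+b)^2-\N{u_i+v_i}^2$, so both are at most $8\delta$. If $a=0$, then $\N{u_i-v_i}\leq\sqrt{8\delta}$. Otherwise $v_i'=\frac abv_i$ has norm $a$, and
\[
\N{u_i+v_i'}\geq\N{u_i+v_i}-(b-a)\geq2a-4\delta/a .
\]
Therefore $\N{u_i-v_i}\leq a\,\omega_{F_i}(2\delta/a^2)+\sqrt{8\delta}$, which is $\lesssim\omega_E(\delta)$ by part 1).

3) Let $u,v$ attain the maximum in \eqref{eq:omegaE}. Put $e=(u+v)/\N{u+v}$ and choose a functional $e^*$ of norm one with $e^*(e)=1$. Then $e^*(u),e^*(v)\geq1-2\delta$. The points $u/e^*(u)$ and $v/e^*(v)$ lie in $e+\ker e^*$ and have norm at most $1+4\delta$. Their distance is at least $\omega_E(\delta)-8\delta$, which exceeds $\omega_E(\delta)/2$ for small $\delta$. So one of them equals $e+se'$, with a unit vector $e'\in\ker e^*$ and $s\geq\omega_E(\delta)/4$.

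The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Define $3r=\max\{|s|:\psi(s)\leq4\delta\}$, so that $\omega_E(\delta)/4\leq3r\leq2+4\delta$. After replacing $e'$ by $-e'$ if necessary, we have $\psi(3r)=4\delta$ and $\psi(-3r)\geq4\delta$. Convexity now gives \eqref{eq:cap}. Applying \eqref{eq:omegaE} to $e$ and $(e+3re')/(1+4\delta)$ shows $3r\leq\omega_E(2\delta)+4\delta\lesssim\omega_E(\delta)$. Finally, $x=\lambda e+se'$ satisfies $|\lambda|=|e^*(x)|\leq\N x$ and $|s|\leq\N x+|\lambda|$.
\end{proof}

In $E_0$ and in Euclidean spaces we have $2\N u^2+2\N v^2-\N{u+v}^2\geq\N{u-v}_2^2$. For these spaces the function \eqref{eq:omegaE} is therefore $\lesssim\min\{1,\sqrt\delta\}\lesssim\omega_E(\delta)$. Part 2) thus applies to the norms of Theorem \ref{thm:lower} with $q=2$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

\subsection{Proof sketch and comparison with the Euclidean case}
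The construction in \cite{CK} locates the nearest point through tangential coordinates. This relies on tangent spaces and on flat fibers, and we have neither. We instead compare the distances from $x$ to a $\delta$-net of $\CM$, where $\delta=h^\beta$. Smoothness allows us to describe this net by about $h^{-d}$ Taylor polynomials.

The comparison finds a point of $\CM$ whose distance from $x$ is optimal up to $O(\delta)$. It remains to show that such a point is close to $\pi(x)$ for most $x$. By Definition \ref{def:mod}, this holds whenever $x$ is obtained by moving some other point a fraction $t$ of the way to its nearest point. By Definition \ref{def:contr}, such $x$ have total measure at least $1-\Lambda t$, whatever the set $\CM$ is.

\subsection{Proof details}
Let $\Delta_\delta(y)$ be the $m$-diameter of $\{z\in\CM:m(y,z)\leq m(y,\CM)+\delta\}$. This function is upper semicontinuous and bounded by one.

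\begin{lemma}\label{lem:stable}
Let $\CM\subseteq\CA$ be any nonempty closed set, let $\omega$ be a modulus for $m$, and let $\mu$ be $\Lambda$-contractive towards $\CM$. Then, for all $\delta>0$ and $t\in(0,\frac12]$,
\[
\mu\{y:\Delta_\delta(y)>2\omega(\delta/t)\}\leq\Lambda t .
\]
\end{lemma}
\begin{proof}
For a closed set $\mathcal Z\subseteq\CM$, let $G(\mathcal Z)$ be the union of the sets $[x,z]_t$ over all $x\in\CA$ and $z\in\mathcal Z$ with $m(x,z)=m(x,\mathcal Z)$. This set is compact.

Let $y\in G(\CM)$, with corresponding points $x$ and $z$. Every $z'\in\CM$ satisfies $m(x,z')\geq m(x,z)$. If also $m(y,z')\leq m(y,\CM)+\delta$, then $m(y,z')\leq m(y,z)+t\cdot\delta/t$, and so $m(z,z')\leq\omega(\delta/t)$. Thus $\Delta_\delta\leq2\omega(\delta/t)$ on $G(\CM)$. It remains to prove that $\mu(G(\CM))\geq1-\Lambda t$.

First let $\mathcal Z=\{z_1,\dots,z_K\}$ be finite. Let $V_i$ be the set of $x$ for which $i$ is the smallest index of a nearest point in $\mathcal Z$. These sets are $\sigma$-compact and they partition $\CA$. For $x\in V_i$ and $y\in[x,z_i]_t$ we have
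\[
m(y,z_j)\geq m(x,z_j)-t\,m(x,z_i)\geq(1-t)\,m(x,z_i)=m(y,z_i),
\]
and the second inequality is strict if $j<i$. Hence $[V_i,z_i]_t\subseteq V_i$, and these subsets of $G(\mathcal Z)$ are disjoint. Definition \ref{def:contr} extends to $\sigma$-compact sets by monotone limits. Therefore
\[
\mu(G(\mathcal Z))\geq\sum_i\mu([V_i,z_i]_t)\geq1-\Lambda t .
\]

Now let $\mathcal Z_j$ be a finite $\frac1j$-net of $\CM$. Suppose that $y$ lies in $G(\mathcal Z_j)$ for infinitely many $j$. Passing to a convergent subsequence of the corresponding pairs $(x,z)$ shows that $y\in G(\CM)$. Consequently $\mu(G(\CM))\geq\limsup_j\mu(G(\mathcal Z_j))\geq1-\Lambda t$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}}
Put $\delta=h^\beta$.

\textbf{1. Prototypes.} We construct a $\delta$-net $z_1,\dots,z_I$ of $\CM$ with $I\lesssim Jh^{-\beta d}$, together with points $\tilde z_i\in\R^D$ and labels $a_i\in[0,1]$, such that
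\begin{equation}\label{eq:proto}
\N{\tilde z_i-z_i}_\infty\leq\delta,\qquad|a_i-g(z_i)|\lesssim h^\alpha .
\end{equation}
If $\beta=1$, take an $h$-net and set $\tilde z_i=z_i$ and $a_i=g(z_i)=f(z_i)$.

If $\beta>1$, split the parameter domain of each $\Gamma_j$ into cubes of side $\asymp h$. Choose the side so small that, on each cube, the Taylor polynomial of degree $\lceil\beta\rceil-1$ at the center approximates $\Gamma_j$ within $\delta$ in $\N\cdot_\infty$. There are $N\lesssim Jh^{-d}$ cubes. In each cube fix a grid of $\lesssim(h/\delta)^d$ points whose images under $\Gamma_j$ form a $\delta$-net of the image of the cube. These images are the $z_i$. Let $\tilde z_i$ be the value of the Taylor polynomial at the grid point, and let $a_i$ be the value of $f$ at the image of the center. The points $\tilde z_i$ are fixed linear functions of $\lesssim DN$ derivatives in $[-1,1]$, and there is one label per cube.

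\textbf{2. The network.} Let $u_i(x)=\Psi_\delta(x,\tilde z_i)$ and define
\begin{equation}\label{eq:net}
\Phi(x)=\frac1\delta\Big(\min_i\big(u_i(x)+\delta a_i\big)-\min_iu_i(x)\Big).
\end{equation}
Since $\min\{a,b\}=a-(a-b)_+$, a binary tree computes each minimum with depth $\lesssim\log(2I)$ and $\lesssim I$ weights. This gives the stated size bounds.

\textbf{3. Pointwise error.} Fix $x$. Let $i$ attain the first minimum in \eqref{eq:net} and let $j$ attain the second. From $u_j+\delta a_i\leq u_i+\delta a_i\leq u_j+\delta a_j$ we get
\[
a_i\leq\Phi(x)\leq a_j\qquad\text{and}\qquad u_i\leq u_j+\delta .
\]
In particular $\Phi(x)\in[0,1]$ for any labels in $[0,1]$. By \eqref{eq:module} and the net property, $u_j\leq m(x,\CM)+3\delta$. Hence $m(x,z_i)$ and $m(x,z_j)$ are at most $m(x,\CM)+6\delta$, and both $z_i$ and $z_j$ lie within $\Delta_{6\delta}(x)$ of $\pi(x)$. With \eqref{eq:proto} this gives
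\begin{equation}\label{eq:pointwise}
|f(x)-\Phi(x)|\lesssim h^\alpha+\Delta_{6\delta}(x)^\alpha .
\end{equation}
Lemma \ref{lem:stable} with $t=\eta/\Lambda$ and inequality \eqref{eq:doubling} now imply \eqref{eq:unif}.

\textbf{4. Mean error.} Let $w=5C_\omega\,\omega(\Lambda\delta)$. The same two facts give $\mu\{\Delta_{6\delta}>w/\sqrt\eta\}\leq\eta$ for all $\eta\leq\frac12$. We integrate the decreasing rearrangement of $\Delta_{6\delta}^2$ and split the integral at $\eta=h^2/2$:
\[
\int\Delta_{6\delta}^2\,d\mu\leq2\int_0^{1/2}\min\{1,w^2/\eta\}\,d\eta\leq h^2+4w^2\log(1/h).
\]
Jensen's inequality and \eqref{eq:pointwise} give \eqref{eq:L2}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

\subsection{Proof sketch}
Let $d=1$ and $\delta\asymp h^\beta$. A $C^\beta$ curve has room for $1/h$ independent bumps of height $\delta$ and width $h$. If the curve runs in the flattest direction of the unit sphere, one such bump can move the nearest point by $r\asymp\omega_E(\delta)$. On a straight line, however, a bump hides the other bumps within distance $r$, so only about $1/r$ of them affect $f$.

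We therefore coil the line into a thin helix of pitch $r$. The angular position of $x$ selects one short arc on every turn. Neighboring turns are tied up to $O(\delta)$, so the bump on the selected arc decides which turn contains the nearest point. Different angles select different bumps, and the number of bumps that affect $f$ becomes of order $1/h$. In case (a) with $\beta<2$, one circle does not select short enough arcs, and we superpose $k$ circles of decreasing period.

\subsection{Proof details}
Let $\gamma(s)=(\cos2\pi s,\sin2\pi s)$ and $I_0=[0.07,0.17]$. For $s\in I_0$ and $\kappa\in[1,2]$ define
\[
\begin{array}{llll}
\text{in case (a):}&\nu=2,&Q(y)=|y_1|^q+|y_2|^q,&v(s,\kappa)=\nabla Q^*(\kappa\gamma(s)),\\[2pt]
\text{in case (b):}&\nu=1,&Q(y)=\N y_{E_0}^2,&v(s,\kappa)=(0,\kappa),
\end{array}
\]
where $Q^*$ is the convex conjugate of $Q$. The next lemma measures how sharply a point of the plane selects an arc of a circle.

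\begin{lemma}\label{lem:circle}
For $\rho\in(0,1]$ let $y_\rho(s,\kappa)=\rho\gamma(s)+v(s,\kappa)$. The constants below depend only on $q$.

\noindent
1) For all $s'\in\R$,
\[
\rho\langle s'-s\rangle^\nu\leq Q\big(y_\rho(s,\kappa)-\rho\gamma(s')\big)-Q\big(v(s,\kappa)\big)\lesssim\rho\langle s'-s\rangle^\nu .
\]
2) For every interval $I\subseteq I_0$, the set $y_\rho(I\times[1,2])$ has area $\gtrsim\rho^{2-\nu}|I|$. In case (b) it lies in the strip $|y_1|\leq\rho$.
\end{lemma}
\begin{proof}
Write $v=v(s,\kappa)$, $\tau=\langle s'-s\rangle$ and $\xi=\rho(\gamma(s)-\gamma(s'))$. Then $4\rho\tau\leq\N\xi_2\leq2\pi\rho\tau$, and part 1) concerns $Q(v+\xi)-Q(v)$.

In case (a) we have $\nabla Q(v)=\kappa\gamma(s)$. Hence
\[
\nabla Q(v)\cdot\xi=\kappa\rho(1-\cos2\pi\tau)\in[8\rho\tau^2,\,4\pi^2\rho\tau^2].
\]
The first-order Taylor remainder is nonnegative by convexity. It is also $\lesssim\N\xi_2^2$, because $\N\xi_2\leq2$ and $v$ ranges over a compact subset of the open positive quadrant, where $Q$ is smooth. For part 2), note that $y_\rho(s,\kappa)$ is the gradient of the strictly convex function $Q^*+\rho\N\cdot_2$ at $\kappa\gamma(s)$. This gradient map is injective, and its Jacobian is at least $\det\nabla^2Q^*\gtrsim1$ on the sector in question.

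In case (b), convexity gives $Q(v+\xi)-Q(v)\geq\kappa(28|\xi_1|+4\xi_2)$. Since $\gamma(s)\cdot\xi\geq0$ and $\cot(2\pi s)\leq3$, we have $\xi_2\geq-3|\xi_1|$. Thus $\xi_2\geq|\xi_2|-6|\xi_1|$, and the difference is at least $4\N\xi_1$. The upper bound holds because $Q$ is locally Lipschitz. For part 2), the map $y_\rho$ is injective with Jacobian $2\pi\rho\sin(2\pi s)\gtrsim\rho$, and its first coordinate is $\rho\cos2\pi s$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}}
If $\theta=0$ we may take $k=1$. Split the coordinates of $\R^D$ as
\[
x=\big((x_i)_{i\leq d},\ (y_{il})_{i\leq d,\,l\leq k},\ w,\ x'\big),\qquad x_i\in E,\quad y_{il}\in\R^2,\quad w\in\R .
\]
In both cases
\[
\N x^q=\sum_i\N{x_i}_E^q+\sum_{i,l}Q(y_{il})+|w|^q+\N{x'}_q^q .
\]
We work with this unscaled norm in a bounded region and rescale at the end. Steps 4 and 5 fix constants $H$ and $B\geq1$ and an integer $K\geq2$, all depending only on $d,k,q$. Put $\delta=h^\beta/B$, and take $e,e',r,\psi$ from part 3) of Lemma \ref{lem:norms}. Then $\eps(h)\asymp h+r$. Let $C_*$ be a large constant, to be fixed in Step 1.

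Suppose first that $r\leq C_*h$, so that $\eps(h)\asymp h$. Let $\CA=[0,1]^D$ and let $\CM$ be the face spanned by the first coordinates of $y_{11},\dots,y_{d1}$. Then $\pi$ is the coordinate projection. Place $\asymp h^{-d}$ disjoint bumps of width $h$ and height $ch^\alpha$ on $\CM$, and let $g$ be the sum of a subset of them. The Varshamov--Gilbert lemma \cite[Lemma 2.9]{Ts} provides, for $N\geq8$, at least $2^{N/8}$ binary words of length $N$ that pairwise differ in at least $N/8$ places. This proves the theorem in this case. From now on we assume $r>C_*h$.

\textbf{1. Scales.} Note that $1-\theta=\min\{1,\beta/\nu\}$. Put $r_1=r$, and for $l=1,\dots,k$ define
\[
M_l=\big\lfloor(r_l/h)^{1-\theta}\big\rfloor,\qquad r_{l+1}=r_l/M_l,\qquad\rho_l=h^\beta M_l^\nu=B\delta M_l^\nu .
\]
Then $(r_l/h)^\theta\leq r_{l+1}/h\leq2(r_l/h)^\theta$. Writing $r_*=r_{k+1}$, and using $\nu(1-\theta)\leq\beta$, we obtain
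\begin{equation}\label{eq:scales}
h\leq r_*\leq2^kh\,(r/h)^{\theta^k},\qquad\rho_l\leq r_l^\beta\leq1 .
\end{equation}
We choose $C_*$ so large that $M_l\geq100$ for all $l\leq k$.

Let $\CT\subseteq[0,K]^d$ consist of the points whose coordinates all have the form
\[
Krj+\sum_{l=1}^kn_lr_{l+1},\qquad j\in\{0,\dots,\lfloor1/r\rfloor-1\},\quad n_l\in\Z\cap[M_l/12,\,M_l/7].
\]
Different choices of $j$ and $n_l$ give different points of $r_*\Z^d$, so
\begin{equation}\label{eq:count}
|\CT|\asymp(r^{-1}M_1\cdots M_k)^d=r_*^{-d}.
\end{equation}
For $t^*\in\CT$, the fractional part $s^*_{il}$ of $t_i^*/r_l$ lies in $[n_l/M_l,(n_l+1)/M_l)$, and hence in $[0.08,0.16]$.

\textbf{2. The sets and the link.} Fix a smooth function $\varphi:\R^d\to[0,1]$ that equals one on $[-\frac14,\frac14]^d$ and has support in $(-\frac12,\frac12)^d$. For $\sigma\in\{-1,1\}^\CT$ and $t\in[0,K]^d$ put
\[
b_\sigma(t)=\sum_{t^*\in\CT}\sigma_{t^*}\,\varphi\Big(\frac{t-t^*}{r_*}\Big),\qquad
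\Gamma_\sigma(t)=\Big((t_ie')_i,\ \big(\rho_l\gamma(t_i/r_l)\big)_{i,l},\ H\delta\,b_\sigma(t),\ 0\Big).
\]
The bumps have disjoint supports, and these lie in $r\Omega$, where $\Omega=K\Z^d+[0,\frac14]^d$. Since $\rho_l\leq r_l^\beta$ and $\delta\leq r_*^\beta$, the $C^\beta$-norm of $\Gamma_\sigma$ is bounded independently of $h$ and $\sigma$. Let $\CM_\sigma$ be the image of $\Gamma_\sigma$. For a small constant $c>0$ define
\[
g_\sigma(\Gamma_\sigma(t))=c\,r^\alpha\big(1-2\operatorname{dist}_\infty(t/r,\Omega)\big)_+ .
\]
Because $\N{t-t'}_\infty\leq\N{\Gamma_\sigma(t)-\Gamma_\sigma(t')}$, this function is $\alpha$-H\"older with constant $2c$. Let $f_\sigma$ be its composition with any nearest-point map onto $\CM_\sigma$.

\textbf{3. Test cells.} For $t^*\in\CT$, let $U(t^*)$ be the set of $x$ with $w\in[1,2]$, $\N{x'}_\infty\leq1$ and
\begin{align*}
x_i&=\lambda_ie+u_ie',&&\lambda_i\in[1,2],\quad u_i-t_i^*\in[r,2r],\\
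y_{il}&=y_{\rho_l}(s_{il},\kappa_{il}),&&\kappa_{il}\in[1,2],\quad|s_{il}-s_{il}^*|\leq(\delta/\rho_l)^{1/\nu}=B^{-1/\nu}/M_l .
\end{align*}
All the $s_{il}$ lie in $I_0$. Part 2) of Lemma \ref{lem:circle} and the last claim of Lemma \ref{lem:norms} give
\begin{equation}\label{eq:volume}
\operatorname{vol}U(t^*)\gtrsim r_*^d\quad\text{in case (a)},\qquad\operatorname{vol}U(t^*)\gtrsim\rho_1^dr_*^d\quad\text{in case (b)}.
\end{equation}
The next two steps prove that, for every $\sigma$ and every $x\in U(t^*)$,
\begin{equation}\label{eq:read}
f_\sigma(x)=c\,r^\alpha\ \text{ if }\sigma_{t^*}=1,\qquad f_\sigma(x)=0\ \text{ if }\sigma_{t^*}=-1 .
\end{equation}

\textbf{4. Decomposing the distance.} Fix $x\in U(t^*)$. Up to a term that does not depend on $t$, the quantity $\N{x-\Gamma_\sigma(t)}^q$ equals $S(t)+T(t)+V(t)$, where
\begin{align*}
S(t)&=\sum_i\lambda_i^q\Big[\Big(1+\psi\Big(\frac{u_i-t_i}{\lambda_i}\Big)\Big)^q-1\Big],\\
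T(t)&=\sum_{i,l}\Big[Q\big(y_{il}-\rho_l\gamma(t_i/r_l)\big)-Q\big(v(s_{il},\kappa_{il})\big)\Big],\\
V(t)&=|w-H\delta\,b_\sigma(t)|^q-w^q .
\end{align*}
Every summand of $S$ and of $T$ is nonnegative.

Let $t^{**}=t^*+(r,0,\dots,0)\in[0,K]^d$. Since $r$ is an integer multiple of each $r_l$, we have $T(t^{**})=T(t^*)$. At both points, $u_i-t_i\in[0,2r]$ for all $i$. So \eqref{eq:cap} and Lemma \ref{lem:circle} give a constant $C_1\geq1$, depending only on $d,k,q$, with
\begin{equation}\label{eq:tie}
S+T\leq C_1\delta\qquad\text{at }t^*\text{ and at }t^{**}.
\end{equation}
Choose $H=2^qC_1$. For small $h$ we have $H\delta\leq\frac12$, and the mean value theorem gives
\begin{equation}\label{eq:V}
V(t)=-A(t)\,\delta\,b_\sigma(t)\qquad\text{with}\qquad2C_1\leq A(t)\leq q3^{q-1}H .
\end{equation}
Let $\hat t$ be any minimizer of $S+T+V$. Since $b_\sigma(t^{**})=0$, we get
\begin{equation}\label{eq:min}
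(S+T+V)(\hat t\,)\leq C_1\delta,\qquad(S+T)(\hat t\,)\leq C_2\delta,\qquad\text{where }C_2=C_1+q3^{q-1}H .
\end{equation}
Neither $C_1$ nor $C_2$ depends on $B$ or $K$.

\textbf{5. Locating the minimizer.} Choose $B=64C_2$ and $K=\lceil2C_2\rceil+10$. If $|u_i-\hat t_i|\geq6r$, then $S(\hat t\,)\geq\delta|u_i-\hat t_i|/(2r)$ by \eqref{eq:cap}. Thus \eqref{eq:min} implies
\begin{equation}\label{eq:coarse}
\N{\hat t-t^*}_\infty\leq(2C_2+8)\,r .
\end{equation}
Lemma \ref{lem:circle} and \eqref{eq:min} give $\rho_l\langle\hat t_i/r_l-s_{il}\rangle^\nu\leq C_2\delta$, so that $\langle\hat t_i/r_l-s_{il}\rangle\leq1/(8M_l)$. We also have $|s_{il}-s^*_{il}|\leq1/(8M_l)$. Hence
\[
\operatorname{dist}(\hat t_i-t_i^*,\,r_l\Z)\leq r_{l+1}/4\qquad\text{for }l=1,\dots,k .
\]
The case $l=1$ lets us write $\hat t=t^*+rz+\xi$ with $z\in\Z^d$ and $\N\xi_\infty\leq r_2/4$. Suppose that $\N\xi_\infty\leq r_l/4$ for some $2\leq l\leq k$. Then $rz_i$ is the point of $r_l\Z$ nearest to $\hat t_i-t_i^*$, and therefore $\N\xi_\infty\leq r_{l+1}/4$. By induction, $\N\xi_\infty\leq r_*/4$. Moreover $\N z_\infty<K$ by \eqref{eq:coarse}. This leaves two possibilities.
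\begin{itemize}
\item If $z=0$, then $b_\sigma(\hat t\,)=\sigma_{t^*}$ and $g_\sigma(\Gamma_\sigma(\hat t\,))=c\,r^\alpha$.
\item If $z\neq0$, then $\hat t/r\in z+\Omega$, and this set has distance at least $\frac34$ from $\Omega$. Hence $b_\sigma(\hat t\,)=0$ and $g_\sigma(\Gamma_\sigma(\hat t\,))=0$.
\end{itemize}
Let $\sigma_{t^*}=1$. By \eqref{eq:tie} and \eqref{eq:V}, $S+T+V$ is negative at $t^*$. It would be nonnegative at $\hat t$ if $z\neq0$, so $z=0$. Now let $\sigma_{t^*}=-1$. Then $z=0$ would give $(S+T+V)(\hat t\,)\geq2C_1\delta$, which contradicts \eqref{eq:min}. This proves \eqref{eq:read}.

\textbf{6. Counting.} Since \eqref{eq:read} holds for all $\sigma$, the cells $U(t^*)$ are pairwise disjoint. All cells and all sets $\CM_\sigma$ lie in a cube $[-R,R]^D$, with $R$ independent of $h$. In case (a) let $\CA$ be this cube. In case (b) let $\CA$ be the part of it on which the first coordinate of every $y_{i1}$ lies in $[-\rho_1,\rho_1]$. This box still contains the cells and the sets $\CM_\sigma$. In both cases \eqref{eq:count} and \eqref{eq:volume} give $\mu(U(t^*))\gtrsim1/|\CT|$. Therefore
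\[
\N{f_\sigma-f_{\sigma'}}^2_{L_2(\mu)}\gtrsim r^{2\alpha}\,\frac{|\{t^*:\sigma_{t^*}\neq\sigma'_{t^*}\}|}{|\CT|}.
\]
The Varshamov--Gilbert lemma gives at least $2^{|\CT|/8}$ functions at pairwise distance $\gtrsim r^\alpha\asymp\eps(h)^\alpha$. By \eqref{eq:scales} and \eqref{eq:count}, $|\CT|\gtrsim h^{-d}(h/\eps(h))^{d\theta^k}$.

Finally, map $[-R,R]^D$ onto $[0,1]^D$ by a homothety, which preserves nearest points, and reparametrize $\Gamma_\sigma$ over $[0,1]^d$. If $R$ is large enough, each image of $\CM_\sigma$ is a $(d,\beta)$-set with $J=1$. If $c$ is then small enough, each link has H\"older constant at most one, and $f_\sigma\leq\min\{1,\eps(h)^\alpha\}$.\qed

\section{Conclusion and future directions}\label{sec:concl}

We have determined the optimal rate for functions of a nearest point in terms of the dimension of the set, its smoothness, and the modulus of the metric. The intrinsic rate of \cite{CK} extends to other metrics and to the whole domain when $\omega(h^\beta)\lesssim h$. Otherwise, details of the set that are much finer than the target accuracy become visible in $f$, and they govern the worst-case rate.

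Three questions remain open here. First, for $\ell_p$ on the cube with $\beta<2$ and fixed $D$, we locate the exponent only between $d_k$ and $d^*$. Second, for $\beta>1$ our network uses tied weights, and we do not know for which metrics the same rate holds when every connection is counted. Third, the estimators are global least squares minimizers, and we make no claim about the cost of computing them.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:examples}}\label{app:examples}

\textbf{Part 1.} Inequality \eqref{eq:doubling} is part 1) of Lemma \ref{lem:norms}. Let $x,y,z,z',t,\delta$ satisfy the hypotheses in Definition \ref{def:mod}, and put $a=\N{x-z}\leq1$. We may assume $\delta\leq1$. If $a=0$, then $\N{z-z'}\leq\delta\lesssim\omega_E(\delta)$. Otherwise consider the vectors
\[
u=\frac{x-y}{ta},\qquad v=\frac{y-z}{(1-t)a},\qquad v'=\frac{y-z'}{(1-t)a+t\delta},
\]
which lie in the unit ball. A norming functional of $x-z=a(tu+(1-t)v)$ equals one at both $u$ and $v$. Hence $\N{u-v}\leq\omega_E(0)$.

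Let $e^*$ be a norming functional of $x-z'$. Then
\[
a\leq\N{x-z'}=ta\,e^*(u)+\big((1-t)a+t\delta\big)\,e^*(v').
\]
Using $e^*(v')\leq1$, we get $e^*(u)\geq1-\delta/a$. Using $e^*(u)\leq1$ and $t\leq\frac12$, we get $e^*(v')\geq1-\delta/a$. Thus $\N{u-v'}\leq\omega_E(\delta/a)$. Since $z-z'=(1-t)a(v'-v)+t\delta v'$, we conclude that
\[
\N{z-z'}\leq2a\,\omega_E(\delta/a)+\delta\lesssim\omega_E(\delta).
\]

\textbf{Part 2.} The set $[V,z]_t$ contains $(1-t)V+tz$. Log-concavity gives $\phi((1-t)x+tz)\geq\phi(x)^{1-t}\phi(z)^t\geq e^{-bt}\phi(x)$. Therefore
\[
\mu([V,z]_t)\geq(1-t)^De^{-bt}\mu(V)\geq\big(1-(D+b)t\big)\mu(V).
\]

\textbf{Part 3.} Write $\operatorname{ch}(x,y)=\cosh(\kappa\,m(x,y))$ and $a=\kappa\,m(x,z)\leq\kappa$. The case $a=0$ is immediate. A point $y\in[x,z]_t$ lies on a shortest geodesic from $x$ to $z$. By Toponogov's theorem \cite[Chapter 10]{BBI}, $m(y,z')$ is at least the corresponding distance in the comparison triangle of curvature $-\kappa^2$. That is,
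\[
\operatorname{ch}(y,z')\sinh a\geq\operatorname{ch}(x,z')\sinh((1-t)a)+\operatorname{ch}(z,z')\sinh(ta).
\]
For $z'=z$ this is an identity. Subtracting that identity and using $m(x,z')\geq m(x,z)$ gives
\[
\operatorname{ch}(y,z')-\operatorname{ch}(y,z)\geq\big(\operatorname{ch}(z,z')-1\big)\frac{\sinh(ta)}{\sinh a}\geq\frac{\kappa^2m(z,z')^2}2\cdot\frac{t\kappa}{\sinh\kappa}.
\]
The left side is at most $t\delta\,\kappa\sinh\kappa$, which yields the stated modulus.

By Bishop's comparison theorem, in the form of the measure contraction property \cite{Oh,Stu}, the volume of $[V,z]_t$ is at least that of $V$ multiplied by
\[
\inf_{0<a\leq\kappa}\,(1-t)\Big(\frac{\sinh((1-t)a)}{\sinh a}\Big)^{D-1}.
\]
Convexity of $\sinh$ bounds the quotient from below by $1-ta\coth a\geq1-t(1+\kappa)$. Bernoulli's inequality completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:l1}}\label{app:l1}

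We again work in a fixed large cube and rescale at the end. Let $\eta:\R\to\R$ be smooth, with $C^1$-norm and $C^\beta$-norm at most $\frac12$. The set $\CM=\CM^0\cup\CM^1$ consists of two sheets parametrized by $t\in[-1,2]^d$. They lie in the span of the first $d+2$ coordinates, and the remaining coordinates of $x$ range over $[0,1]$.

For $\ell_1$, let $\CM^0=\{(t,0,0)\}$ and $\CM^1=\{(t,1,-1+\eta(t_1))\}$. Take $x_1=s$ and $x_2,\dots,x_d$ in $[0,1]$, and $x_{d+1},x_{d+2}\in[2,3]$. On both sheets the nearest point has $t=(x_1,\dots,x_d)$. The distance to $\CM^0$ minus the distance to $\CM^1$ therefore equals $\eta(s)$.

For $\ell_\infty$, let $\CM^0=\{(t,-t_1,0)\}$ and $\CM^1=\{(t,-t_1+\eta(t_1),1)\}$. Take $x_1=\lambda+s$ and $x_{d+1}=\lambda-s$ with $\lambda\in[2,3]$ and $s\in[0,1]$, and let all other coordinates lie in $[0,1]$. The distance to $\CM^0$ is $\lambda$. The distance to $\CM^1$ is
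\[
\min_{t_1}\max\{\lambda+s-t_1,\ \lambda-s+t_1-\eta(t_1)\}.
\]
The first entry is strictly decreasing in $t_1$ and the second is strictly increasing. At $t_1=s$ they equal $\lambda$ and $\lambda-\eta(s)$. So the distance is less than $\lambda$ if $\eta(s)>0$, and greater than $\lambda$ if $\eta(s)<0$.

In both cases the sheets are at distance at least one. We may therefore take $g=0$ on $\CM^0$ and $g=c'$ on $\CM^1$, for a small constant $c'>0$. We have found a fixed set of positive measure, on which $s$ is uniformly distributed in $[0,1]$, such that $f=c'$ where $\eta(s)>0$ and $f=0$ where $\eta(s)<0$. Split $[0,1]$ into $N$ equal intervals. Any pattern of signs on their interiors is realized by a sum of bumps, and this sum is an admissible $\eta$ after multiplication by a small positive number. The Varshamov--Gilbert lemma gives $2^{N/8}$ functions whose pairwise distances are bounded below independently of $N$.\qed

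\subsection{A network for the $\ell_p$-metric}\label{app:lp}

The scaled metric is $m(x,z)=(D^{-1}\sum_i|x_i-z_i|^p)^{1/p}$. Fix $a>0$ and an accuracy $\eta$. On a bounded interval, the function $t\mapsto t^a$ is below $\eta$ outside $O(\log(1/\eta))$ dyadic intervals. On a slight enlargement of each of these, a Taylor polynomial of degree $O(\log(1/\eta))$ approximates it within $\eta$. We combine the polynomials by a piecewise linear partition of unity and use the multiplication networks of \cite{Ya}. The result has $\polylog(1/\eta)$ weights. Weights of size $\eta^{-O(1)}$ can be replaced by $O(\log(1/\eta))$ doubling layers, so all weights may be taken in $[-1,1]$.

Apply this to each $|x_i-z_i|$ with $a=p$ and $\eta=(\delta/2)^p$. Average the outputs, take the positive part, and apply the construction once more with $a=1/p$ and $\eta=\delta/2$. Since $|s^{1/p}-t^{1/p}|\leq|s-t|^{1/p}$, the network approximates $m$ within $\delta$ on $[-1,2]^{2D}$. It therefore satisfies \eqref{eq:module}. Its depth is $\polylog(D/\delta)$, and its width and number of weights are at most $D\polylog(D/\delta)$.

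\end{document}
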